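\documentclass[a4paper, 10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\PP}{\mathbb{P}_{n,\beta_n}^{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MMD}{\mathrm{MMD}_K}
\newcommand{\dd}{\mathrm{d}}

\title{Decoupling kernel-based Gibbs measures:\\ A short proof of concentration for probabilistic herding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Probabilistic herding draws quadrature nodes from a Gibbs measure that favors a small maximum mean discrepancy (MMD) to a target distribution. Its main guarantee is a concentration inequality of Rouault, Bardenet and Ma\"ida, whose proof adapts an argument designed for Coulomb gases. We give a self-contained proof of less than a page. Reweighting the Gibbs measure by a suitable exponential of the squared MMD makes the nodes independent. Taking logarithms in this identity reduces the theorem to bounding an integral over a single node. We recover the original inequality with its constants, under weaker assumptions, and in fact obtain the square of its right-hand side. The same computation covers the case where the kernel embedding of the target is only estimated.
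\end{abstract}

\emph{MSC codes:} 65C05, 60E15, 82B31.

\section{Introduction}
\label{s:introduction}

A quadrature rule replaces a probability distribution $\pi$ on $\R^d$ by a measure on finitely many nodes, say $\mu_n = \frac1n\sum_{i=1}^n\delta_{x_i}$. For integrands in the unit ball of a reproducing kernel Hilbert space with bounded kernel $K$, the largest error of the rule is called the maximum mean discrepancy (MMD). Its square is
\begin{equation}
    \label{e:mmd}
    I_K(\mu_n-\pi) = \iint K(x,y)\,\dd(\mu_n-\pi)(x)\,\dd(\mu_n-\pi)(y);
\end{equation}
see \citet{SGFSL10}. Kernel herding \citep{CWS10, BLO12} selects the nodes greedily to make \eqref{e:mmd} small.

\citet{RBM24} proposed to draw the nodes jointly from a Gibbs measure with pair interaction $K$ and inverse temperature $\beta_n$. Their main result, Theorem 3.5, bounds the probability that the MMD exceeds $r$ by $\exp(-\beta_nr^2/4)$, up to explicit corrections. The analogous exponent for independent nodes is of order $nr^2$, so that the Gibbs measure has the better guarantee when $\beta_n\gg n$. Their proof estimates the numerator and the denominator of the Gibbs probability separately. It needs a comparison between energy and MMD, and it sets aside a tuned fraction of the Hamiltonian to keep the numerator integrable.

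In this paper, we derive the theorem from one identity. The Hamiltonian and half of \eqref{e:mmd} contain the same pair terms, so their difference has none. Hence, if $p$ is the Gibbs density and $T$ is the squared MMD with its diagonal terms replaced by their upper bound,
\[
    e^{\beta_nT/2}\,p = M\,q^{\otimes n}
\]
for a constant $M$ and an explicit probability density $q$ on $\R^d$. Integrating the identity shows that $M$ is the exponential moment needed for Markov's inequality. Integrating its logarithm bounds $M$ in terms of $q$, and only a one-node estimate remains.

Section~\ref{s:related_work} reviews the existing proofs and the origin of our ingredients. Section~\ref{s:results} states the theorem and an application to herding. Section~\ref{s:discussion} says what has been removed from the original argument and what remains of it. The proofs are in Section~\ref{s:proofs}.

\section{Related work}
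\label{s:related_work}

\paragraph{Concentration through energy comparison}
The only earlier proof of the theorem that we know of is that of \citet[Section 6]{RBM24}. It follows \citet{CHM18}, who built on \citet{MMS14}, and has four parts. Their Lemma 6.2 characterizes the equilibrium measure by Euler--Lagrange conditions, relying on \citet{CGZ14}. Their Proposition 6.3 bounds the partition function from below by Jensen's inequality. Their Lemma 6.4 bounds the squared MMD by the excess energy. Finally, they write the Hamiltonian as $(1-\eta)H_n+\eta H_n$, compare the first term with the energy of $\mu_n$, integrate the second, and choose $\eta$. An abstract version of the method, for a reference measure of finite mass, is in \citet[Theorem 2.1]{GZ19}.

\paragraph{Splitting formulas}
Expanding the Hamiltonian around the equilibrium measure is a standard device for Coulomb gases, known as the splitting formula \citep{SS15, RoSe16}. Our identity is a form of it for bounded kernels. \citet{GZPG22} use splitting formulas to prove concentration for singular kernels of Riesz type. Closest to our point of view, \citet[Section 1.1]{RS23} write the Gibbs measure as a reweighted product of thermal equilibrium measures, and express an exponential moment of the modulated energy as a ratio of partition functions. The thermal equilibrium measure solves a nonlinear equation and depends on the temperature. Using it here would require constructing it and then comparing it with the equilibrium measure, two steps that the explicit density $q$ avoids.

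\paragraph{Mean-field Langevin dynamics}
In the literature on these dynamics, $q$ is known as a proximal Gibbs distribution, and the relative entropy with respect to it serves as an optimality gap \citep{NWS22, Chi22}. Comparisons of the $n$-particle Gibbs measure with a product measure are also used there to bound particle approximation errors; see \citet{Nit24}.

\section{Main results}
\label{s:results}

We keep the notation of \citet{RBM24}. We first give the assumptions, then the concentration inequality, and last its application to a prescribed target.

\subsection{Energies and the equilibrium measure}

\begin{assumption}
    \label{a:kernel}
    The kernel $K:\R^d\times\R^d\to\R$ is Borel and symmetric, and $0\le K\le C$ for some $C<\infty$.
\end{assumption}

\begin{assumption}
    \label{a:potential}
    The potential $V:\R^d\to\R$ is Borel and bounded below, and $\int e^{-cV(x)}\,\dd x<\infty$ for some $c>0$.
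\end{assumption}

\begin{definition}[Energies]
    For a finite signed measure $\mu$, let $U_K^\mu(x) = \int K(x,y)\,\dd\mu(y)$ and $I_K(\mu) = \int U_K^\mu\,\dd\mu$. For a probability measure $\mu$, let $I_K^V(\mu) = \frac12I_K(\mu)+\int V\,\dd\mu$.
\end{definition}

A probability measure $\mu$ has \emph{finite entropy} if it has a Lebesgue density $\mu'$ with $\log\mu'\in L^1(\mu)$. We then set $S(\mu) = -\int\log\mu'\,\dd\mu$.

\begin{assumption}
    \label{a:equilibrium}
    The \emph{equilibrium measure} $\mu_V$ is a minimizer of $I_K^V$ among probability measures, and it has finite entropy.
\end{assumption}

These three assumptions hold in the setting of \citet[Theorem 3.5]{RBM24}. There, $K$ is continuous, symmetric and nonnegative, $K(x,x)\le C$, and $I_K$ is positive on nonzero finite signed measures. The inequality $I_K(\delta_x-\delta_y)\ge0$ then gives $2K(x,y)\le K(x,x)+K(y,y)\le 2C$. Their $V$ is finite, lower semicontinuous and tends to $+\infty$ at infinity, so it is bounded below. The integrability of $e^{-cV}$ and the finite entropy of the minimizer are among their hypotheses.

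\subsection{Concentration for the Gibbs measure}

\begin{definition}[Gibbs measure]
    For $n\ge1$ and $\beta_n\ge cn$, let $\PP$ be the probability measure on $(\R^d)^n$ whose density $p$ is proportional to $e^{-\beta_nH_n}$, where
    \begin{equation}
        \label{e:hamiltonian}
        H_n(x_1,\dots,x_n) = \frac1{2n^2}\sum_{i\ne j}K(x_i,x_j)+\frac1n\sum_{i=1}^nV(x_i).
    \end{equation}
\end{definition}

Under Assumptions~\ref{a:kernel} and \ref{a:potential}, $K$ is bounded and $e^{-\beta_nV/n}$ is at most a constant times $e^{-cV}$, so that the normalization is possible.

\begin{theorem}[Concentration inequality]
    \label{th:main}
    Under Assumptions~\ref{a:kernel} to \ref{a:equilibrium}, set
    \[
        c_1 = c\,I_K^V(\mu_V)+\log\int_{\R^d}e^{-cV(x)}\,\dd x-S(\mu_V),
        \qquad
        c_2 = \frac12C-\frac12I_K(\mu_V).
    \]
    For all $n\ge1$, $\beta_n\ge cn$ and $r>0$,
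    \begin{equation}
        \label{e:strong}
        \PP\left(I_K(\mu_n-\mu_V)>r^2\right)\le\exp\left(-\frac12\beta_nr^2+2nc_1+\frac{\beta_n}{n}c_2\right),
    \end{equation}
    and consequently
    \begin{equation}
        \label{e:original}
        \PP\left(I_K(\mu_n-\mu_V)>r^2\right)\le\exp\left(-\frac14\beta_nr^2+n\Big(c_1+\frac{\beta_n}{n^2}c_2\Big)\right).
    \end{equation}
\end{theorem}

Inequality \eqref{e:original} is Theorem 3.5 of \citet{RBM24}, with the same $c_1$ and $c_2$; they state it for $n\ge2$ and $\beta_n\ge2cn$. The right-hand side of \eqref{e:strong} is at most the square of that of \eqref{e:original}. The proof is in Section~\ref{s:proof_main}.

\subsection{Application to probabilistic herding}

To target a given $\pi$, \citet{RBM24} take $V=\Phi-U_K^\pi$, where the penalty $\Phi$ vanishes on a ball that contains the support of $\pi$. In their experiments, $U_K^\pi$ is replaced by $U_K^\nu$, with $\nu$ the empirical measure of a preliminary Markov chain. Our computation handles both choices without identifying any equilibrium measure. When $I_K$ is nonnegative on finite signed measures, we write $\MMD(\mu,\nu)=I_K(\mu-\nu)^{1/2}$.

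\begin{corollary}
    \label{c:herding}
    Let $K$ satisfy Assumption~\ref{a:kernel}, with $I_K$ nonnegative on finite signed measures. Let $\pi$ and $\nu$ be probability measures on $\R^d$, with $\pi$ of finite entropy. Let $\Phi:\R^d\to[0,\infty)$ be Borel, with $\Phi=0$ $\pi$-almost everywhere and $\int e^{-\Phi(x)}\,\dd x<\infty$. Set $V=\Phi-U_K^\nu$ and $c_3=\log\int e^{-\Phi(x)}\,\dd x-S(\pi)$. For all $n\ge1$, $\beta_n\ge n$ and $r>0$,
    \[
        \PP\big(\MMD(\mu_n,\pi)>r+2\,\MMD(\nu,\pi)\big)
        \le\exp\left(-\frac12\beta_nr^2+nc_3+\frac{\beta_n}{2n}\big(C-I_K(\pi)\big)\right).
    \]
\end{corollary}

For $\nu=\pi$, this is a quadrature guarantee of the kind given in \citet[Corollary 3.8]{RBM24}. For a random $\nu$, it applies conditionally on $\nu$. It is then a finite-$n$ complement to the quenched large deviation principle of \citet{RBM25}.

\section{Discussion}
\label{s:discussion}

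Two parts of the original proof have disappeared. We need no comparison between energy and MMD, and indeed never evaluate $I_K^V$ at the empirical measure. Nor do we divide $H_n$ into two weighted copies, since all that is left to integrate after the reweighting is a product of probability densities.

The other two parts survive as one line each. We do not estimate the partition function separately, but the relative entropy that we drop in \eqref{e:moment} is nonnegative by the same application of Jensen's inequality. Of the Euler--Lagrange characterization, we keep only the inequality $\zeta\ge0$ below, which is the sign of the derivative of a quadratic polynomial. As a result, Theorem~\ref{th:main} uses no continuity, no compactness and no positive definiteness.

The improved exponent in \eqref{e:strong} is a modest by-product: the original argument has $(\beta_n-cn)r^2/2$ in place of $\beta_nr^2/4$ until its last line. The limitations are also unchanged. The bound is informative only for $r$ at least of order $n^{-1/2}$, and it says nothing about the cost of sampling from $\PP$.

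\section{Proofs}
\label{s:proofs}

For a probability measure $\mu$ with density $\mu'$ and a positive probability density $f$, we write $\KL(\mu\|f)=\int\log(\mu'/f)\,\dd\mu$. The only general facts that we use are Markov's inequality and $\KL\ge0$.

\subsection{Proof of Theorem~\ref{th:main}}
\label{s:proof_main}

Write $\mu=\mu_V$, $U=U_K^{\mu}$ and $I=I_K(\mu)=\int U\,\dd\mu$, so that $0\le U\le C$. The potential $V$ is $\mu$-integrable, since it is bounded below and $I_K^V(\mu)\le I_K^V(\delta_0)<\infty$.

\paragraph{Decoupling the nodes}
Expand $I_K(\mu_n-\mu)$ and replace each $K(x_i,x_i)$ by $C$. This gives
\begin{equation}
    \label{e:T}
    I_K(\mu_n-\mu)\le T:=\frac1{n^2}\sum_{i\ne j}K(x_i,x_j)+\frac Cn-\frac2n\sum_{i=1}^nU(x_i)+I,
\end{equation}
and $\int T\,\dd\mu^{\otimes n}=(C-I)/n=2c_2/n$. By \eqref{e:hamiltonian}, $H_n-T/2$ equals $\frac1n\sum_i(V+U)(x_i)$ plus a constant. So, if $q$ is the probability density on $\R^d$ proportional to $e^{-\beta_n(V+U)/n}$, there is a constant $M$ such that
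\begin{equation}
    \label{e:decoupling}
    e^{\beta_nT/2}\,p=M\,q^{\otimes n}.
\end{equation}
Integrating \eqref{e:decoupling} gives $M=\int e^{\beta_nT/2}\,\dd\PP$. Integrating its logarithm against $\mu^{\otimes n}$ gives
\begin{equation}
    \label{e:moment}
    \log M=\frac{\beta_n}2\int T\,\dd\mu^{\otimes n}+n\,\KL(\mu\|q)-\KL(\mu^{\otimes n}\|p),
\end{equation}
where all terms are finite because $K$ is bounded and $V,\log\mu'\in L^1(\mu)$. Drop the last term and apply Markov's inequality:
\begin{equation}
    \label{e:markov}
    \PP\left(I_K(\mu_n-\mu)>r^2\right)\le Me^{-\beta_nr^2/2}\le\exp\left(-\frac12\beta_nr^2+n\,\KL(\mu\|q)+\frac{\beta_n}nc_2\right).
\end{equation}

\paragraph{The one-node estimate}
It remains to see that $\KL(\mu\|q)\le2c_1$. Let $\zeta=V+U-\int V\,\dd\mu-I$, so that $\int\zeta\,\dd\mu=0$ and $q\propto e^{-\beta_n\zeta/n}$. For each $x$, the polynomial $t\mapsto I_K^V((1-t)\mu+t\delta_x)$ attains its minimum over $[0,1]$ at $0$, where its derivative is $\zeta(x)$. Hence $\zeta\ge0$, and $\beta_n\zeta/n\ge c\zeta\ge c\,(V-\int V\,\dd\mu-I)$. Therefore
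\[
    \KL(\mu\|q)=\log\int e^{-\beta_n\zeta/n}\,\dd x-S(\mu)\le\kappa+cI,
    \qquad
    \kappa:=\log\int e^{-cV}\,\dd x+c\int V\,\dd\mu-S(\mu).
\]
Here $\kappa\ge0$, as it is the relative entropy of $\mu$ with respect to the density proportional to $e^{-cV}$. Since $c_1=\kappa+cI/2$, we get $\KL(\mu\|q)\le2c_1$, and \eqref{e:markov} yields \eqref{e:strong}.

Finally, a probability is at most its square root and $c_2\ge0$, so \eqref{e:strong} implies \eqref{e:original}. \qed

\subsection{Proof of Corollary~\ref{c:herding}}

Since $0\le U_K^\nu\le C$, the potential $V$ satisfies Assumption~\ref{a:potential} with $c=1$. Let $\varepsilon=\MMD(\nu,\pi)$, and define $T$ as in \eqref{e:T} with $U=U_K^\nu$ and $I=I_K(\nu)$. Then $T\ge I_K(\mu_n-\nu)$, and \eqref{e:decoupling} holds with $q\propto e^{-\beta_n\Phi/n}$. Integrating its logarithm against $\pi^{\otimes n}$ gives \eqref{e:moment} with $\pi$ in place of $\mu$, where now
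\[
    \int T\,\dd\pi^{\otimes n}=\varepsilon^2+\frac{C-I_K(\pi)}n,
    \qquad
    \KL(\pi\|q)=\log\int e^{-\beta_n\Phi/n}\,\dd x-S(\pi)\le c_3.
\]
By Markov's inequality, $\PP(T>r^2+\varepsilon^2)$ is at most the bound in the statement. Outside this event, the triangle inequality for the seminorm $I_K^{1/2}$ gives $\MMD(\mu_n,\pi)\le(r^2+\varepsilon^2)^{1/2}+\varepsilon\le r+2\varepsilon$. \qed

\end{document}
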